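\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\bA}{\mathfrak{A}}
\newcommand{\bB}{\mathfrak{B}}
\newcommand{\bC}{\mathfrak{C}}
\newcommand{\bD}{\mathfrak{D}}
\newcommand{\Fraisse}{Fra\"{i}ss\'e}
\newcommand{\Mod}[1]{\llbracket #1 \rrbracket}
\DeclareMathOperator{\Age}{Age}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Betw}{Betw}
\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Pb}{Pb}

\title{ASNP and CSPs: a short proof via pullbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bodirsky, Kn\"auer, and Starke introduced the logic \emph{Amalgamation SNP
(ASNP)} and proved that it expresses precisely the constraint satisfaction
problems (CSPs) for finite-signature first-order reducts of binary finitely
bounded homogeneous structures. Consequently, ASNP has a complexity dichotomy
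exactly when these CSPs have one. We give a simpler proof of their theorem.
Both directions go through one lemma about \emph{pullbacks}, the structures
that finite sets inherit from arbitrary maps into a fixed structure. The
sentence for a given CSP is just a list of atomic types, and its amalgamation
property is obtained by gluing two maps. \Fraisse's theorem is the only result
used without proof.
\end{abstract}

\section{Introduction}

Feder and Vardi~\cite{FV} asked for large fragments of existential
second-order logic in which every problem is in P or NP-complete. Unless
P${}={}$NP, the full logic has no such \emph{complexity dichotomy}, by the
theorems of Fagin~\cite{Fagin} and Ladner~\cite{Ladner}. Monotone monadic SNP
does have one: its classification reduces to that of finite-domain constraint
satisfaction problems~\cite{FV,Kun}, which was completed by
Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}.

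A conjecture of Bodirsky and Pinsker (see~\cite{BPP}) extends the dichotomy to
CSPs for first-order reducts of finitely bounded homogeneous structures.
Bodirsky, Kn\"auer, and Starke~\cite{ASNP} found a logic for the case where the
homogeneous structure is binary. Their main result is that this logic,
\emph{Amalgamation SNP (ASNP)}, expresses those CSPs and nothing else, so that
a dichotomy for ASNP is equivalent to the binary case of the conjectured
dichotomy.

The harder direction is to write an ASNP sentence for a given CSP. The finite
substructures of a homogeneous structure $\bB$ form an amalgamation class, but
its axioms may need the equality symbol, which ASNP forbids. The proof
in~\cite[Appendix~B]{ASNP} therefore builds a second structure $\bB^*$ on
$B \times \mathbb N$. It shows that $\bB^*$ is homogeneous by assembling
automorphisms fibre by fibre. It then rewrites the axioms for $\bB$, adds
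equivalence and congruence axioms, and matches the finite models of the result
with the finite substructures of $\bB^*$. Quantifier elimination supplies the
remaining conjuncts, and each direction of the theorem has its own correctness
argument.

In this paper we work with maps from finite sets to $\bB$ instead. Such a map
pulls the relations of $\bB$ back to its domain, and a solution to a CSP
instance is such a map. This gives one three-line correctness proof for both
directions (Lemma~\ref{lem:main}). For the harder direction, the sentence says
that each tuple of a fixed length has an atomic type that occurs in $\bB$, and
that each constrained tuple has an atomic type that occurs in the corresponding
relation. We need no second infinite structure, no rewriting of axioms, and no
congruences or quotients. Homogeneity is used through a single observation,
which yields both the amalgamation property and the definitions of the
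constraints.

The ingredients have precedents. Naming equality by a relation symbol is taken
from~\cite{ASNP}, where pullbacks also occur as witnesses for the existential
quantifiers. In fact, our class of pullbacks is the age of their $\bB^*$; the
saving comes from handling this class directly. The blow-up is developed
further, as a wreath product, by Pinsker, Rydval, Sch\"obi, Spiess, and
Winkler~\cite{PRSSW}. Claim~1 below is a form of the \emph{patchwork property}
of Lutz and Mili\v{c}i\'c~\cite{LM}, which Baader and Rydval~\cite{BR} related
to homogeneity. Claim~2 is a local-to-global statement of the kind that
Bodirsky and Mottet~\cite[Theorem~3.1]{BM} prove with a quotient construction;
we delete one element at a time instead. Defining an invariant relation by
listing its types is the usual argument for quantifier elimination in
homogeneous structures~\cite{Hodges}. The separate results of~\cite{ASNP} on
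decidability of the syntax, guarded monotone SNP, and treewidth are neither
used nor reproved here.

\section{Constraint Satisfaction Problems}

All signatures are finite and relational, and all arities are positive. A
signature or structure is \emph{binary} if its arities are at most two. The
domains of $\bA,\bB,\dots$ are written $A,B,\dots$ and may be empty.
Substructures are always induced, and maps act on tuples componentwise.

For $\tau$-structures $\bA$ and $\bC$, a map $h \colon A \to C$ is a
\emph{homomorphism} if $h(\bar a) \in S^{\bC}$ for all $S \in \tau$ and
$\bar a \in S^{\bA}$. The problem $\Csp(\bC)$ consists of the finite
$\tau$-structures that admit a homomorphism to $\bC$. We call $\bC$ a
\emph{first-order reduct} of $\bB$ if the two structures have the same domain
and every relation of $\bC$ is first-order definable in $\bB$ without
parameters. The relations of $\bC$ are then preserved by the automorphism group
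$\Aut(\bB)$.

\begin{example}\label{ex:betw}
Let $\Betw$ contain the triples of rationals that are strictly increasing or
strictly decreasing. Then $(\mathbb Q;\Betw)$ is a first-order reduct of
$(\mathbb Q;<)$, and its CSP is the Betweenness problem.
\end{example}

\section{Monotone SNP}

Let $\tau$ and $\rho$ be disjoint signatures. An \emph{SNP $\tau$-sentence} has
the form $\exists \rho \, \forall x_1,\dots,x_n \colon \phi$ with $n \geq 1$,
where $\exists\rho$ quantifies all symbols of $\rho$ and $\phi$ is a
quantifier-free $(\tau \cup \rho)$-formula \emph{without equality}. Empty
conjunctions and disjunctions are permitted. The sentence is \emph{monotone} if
the symbols of $\tau$ occur only negatively. For a sentence $\Phi$, the class
of its finite models is denoted by $\Mod{\Phi}$.

\section{Amalgamation SNP}

We recall the necessary model theory and the definition of ASNP, and then turn
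to the proof.

\subsection{The Amalgamation Property}

A class $\mathcal K$ of finite $\rho$-structures has the \emph{amalgamation
property} if any two structures $\bA_1,\bA_2 \in \mathcal K$ that induce the
same structure on the (possibly empty) set $A_1 \cap A_2$ have embeddings into
a common member of $\mathcal K$ that agree on $A_1 \cap A_2$. If $\mathcal K$
is also closed under isomorphisms and substructures, it is an
\emph{amalgamation class}.

We write $\Age(\bB)$ for the class of finite structures with an embedding into
$\bB$. The structure $\bB$ is \emph{homogeneous} if each isomorphism between
two of its finite substructures is the restriction of an automorphism.
\emph{\Fraisse's theorem}~\cite[Theorem~7.1.2]{Hodges} states that every
non-empty amalgamation class is the age of an at most countable homogeneous
structure.

Call $\bB$ \emph{$m$-bounded} if a finite structure embeds into $\bB$ whenever
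all of its substructures with at most $m$ elements do. This property persists
when $m$ is increased. The structure is \emph{finitely bounded} if it is
$m$-bounded for some $m$. Equivalently, its age is described by finitely many
forbidden substructures.

\subsection{Defining Amalgamation SNP}

\begin{definition}[\cite{ASNP}]
An SNP $\tau$-sentence $\exists \rho \, \forall \bar x \colon \phi$ is in
\emph{ASNP} if
\begin{itemize}
\item all symbols in $\rho$ have arity two;
\item every conjunct of $\phi$ is either a $\rho$-formula or an implication
$S(x_1,\dots,x_k) \Rightarrow \psi(x_1,\dots,x_k)$ for a symbol $S \in \tau$
and a $\rho$-formula $\psi$;
\item the finite models of $\forall \bar x \colon \phi$, restricted to the
signature $\rho$, form an amalgamation class.
\end{itemize}
\end{definition}

Such sentences are monotone. Since universal quantifiers distribute over
conjunctions, the sentences that satisfy the second condition are, up to
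collecting conjuncts and renaming variables, those of the form
\begin{equation}\label{eq:form}
\exists \rho \, \Big( \forall \bar x \, \alpha(\bar x) \;\wedge\;
\bigwedge_{S \in \tau} \forall \bar y \,
\big( S(\bar y) \Rightarrow \psi_S(\bar y) \big) \Big),
\end{equation}
where $\alpha$ and the $\psi_S$ are quantifier-free $\rho$-formulas without
equality. The implications hold when the relations in $\tau$ are empty. Hence
the third condition says that the class $\Mod{\forall \bar x \, \alpha}$ of
$\rho$-structures is an amalgamation class.

\subsection{Pullbacks}

Let $\bB$ be a $\rho$-structure and let $h \colon X \to B$ be any map. The
\emph{pullback} $h^*\bB$ is the $\rho$-structure on $X$ in which $R \in \rho$
holds on $\bar a$ if and only if $h(\bar a) \in R^{\bB}$. Let $\Pb(\bB)$ be the
class of all pullbacks of $\bB$ to finite sets.

Clearly $(h \circ g)^*\bB = g^*(h^*\bB)$. So $\Pb(\bB)$ is closed under
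isomorphisms and substructures, and $h^*\bB$ does not change if $h$ is followed
by an automorphism of $\bB$. The embeddings of $\bA$ into $\bB$ are the
injective maps $h$ with $\bA = h^*\bB$; in particular
$\Age(\bB) \subseteq \Pb(\bB)$. Finally,
\begin{equation}\label{eq:transfer}
h^*\bB \models \psi(\bar a) \quad\text{if and only if}\quad
\bB \models \psi(h(\bar a))
\end{equation}
for every quantifier-free $\rho$-formula $\psi$ without equality, because this
holds for atomic formulas by definition.

\begin{lemma}\label{lem:main}
Let $\Phi$ be of the form~\eqref{eq:form}, and let $\bB$ be a $\rho$-structure
with $\Mod{\forall \bar x \, \alpha} = \Pb(\bB)$. Let $\bC$ be the
$\tau$-structure on $B$ in which each $S \in \tau$ denotes the relation defined
by $\psi_S$ in $\bB$. Then $\Mod{\Phi} = \Csp(\bC)$.
\end{lemma}

\begin{proof}
By assumption, a finite $\tau$-structure $\bA$ satisfies $\Phi$ if and only if
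there is a map $h \colon A \to B$ such that $h^*\bB \models \psi_S(\bar a)$ for
all $S \in \tau$ and $\bar a \in S^{\bA}$. By~\eqref{eq:transfer}, this
condition says that $h$ is a homomorphism from $\bA$ to $\bC$. \qed
\end{proof}

\subsection{ASNP and CSPs}

The next two theorems and their corollary are Theorems~2 and~3 and Corollary~1
of~\cite{ASNP}.

\begin{theorem}\label{thm:to-csp}
If $\Phi$ is an ASNP sentence, then $\Mod{\Phi} = \Csp(\bC)$ for some
first-order reduct $\bC$ of a binary finitely bounded homogeneous structure.
\end{theorem}

\begin{proof}
Write $\Phi$ as in~\eqref{eq:form}. The amalgamation class
$\Mod{\forall \bar x \, \alpha}$ contains the empty structure, so by \Fraisse's
theorem it is the age of a homogeneous structure $\bB$. This structure is
binary, and it is $n$-bounded, where $n$ is the length of $\bar x$. Every tuple
from $B$ lies in a finite substructure and therefore satisfies $\alpha$.
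With~\eqref{eq:transfer} we obtain
\[
\Pb(\bB) \subseteq \Mod{\forall \bar x \, \alpha} = \Age(\bB)
\subseteq \Pb(\bB),
\]
and Lemma~\ref{lem:main} applies. \qed
\end{proof}

\begin{theorem}\label{thm:to-asnp}
If $\bB$ is binary, finitely bounded, and homogeneous, and $\bC$ is a
first-order reduct of $\bB$ with finite signature $\tau$, then
$\Csp(\bC) = \Mod{\Phi}$ for some ASNP $\tau$-sentence $\Phi$.
\end{theorem}

\begin{proof}
Choose $m \geq 3$ such that $\bB$ is $m$-bounded. We may assume that all
relations of $\bB$ have arity two and that one of them, $E$, is equality. To
arrange this, add $E$ and replace each unary relation $U$ by $U \times B$. This
preserves automorphisms and embeddings, and thus homogeneity. It preserves
$m$-boundedness too: a structure in the new signature whose substructures with
at most two elements embed into the new $\bB$ arises by the same modification
from a structure in the old signature. Let $\rho$ be the new signature, taken
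to be disjoint from $\tau$.

Homogeneity enters only through the following observation.
\begin{quote}
$(\ast)$\quad If $X$ is finite and $g,h \colon X \to B$ satisfy
$g^*\bB = h^*\bB$, then $\gamma \circ g = h$ for some $\gamma \in \Aut(\bB)$.
\end{quote}
Indeed, the two pullbacks agree on $E$, so $g(x) \mapsto h(x)$ is well-defined
and injective. They agree on all other relations as well, so this map is an
isomorphism between finite substructures of $\bB$, and it extends to an
automorphism.

\medskip
{\bf Claim 1.} $\Pb(\bB)$ is an amalgamation class.

Suppose that $\bA_1 = h_1^*\bB$ and $\bA_2 = h_2^*\bB$ induce the same
structure on $A_1 \cap A_2$. By~$(\ast)$, after composing $h_1$ with an
automorphism we may assume that $h_1$ and $h_2$ agree on $A_1 \cap A_2$. Then
$\bA_1$ and $\bA_2$ are substructures of $(h_1 \cup h_2)^*\bB$.

\medskip
{\bf Claim 2.} A finite $\rho$-structure $\bA$ lies in $\Pb(\bB)$ if all its
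substructures with at most $m$ elements do.

We use induction on $|A|$. If $E^{\bA}$ contains no pair of distinct elements,
then each substructure with at most $m$ elements is a pullback along an
injective map, that is, it embeds into $\bB$. By $m$-boundedness, so does
$\bA$.

Otherwise, pick $(a,b) \in E^{\bA}$ with $a \neq b$. Let $\bA'$ be the
substructure on $A \setminus \{b\}$, and let $r \colon A \to A'$ send $b$ to
$a$ and fix all other elements. We check that $\bA = r^*\bA'$. Only pairs
$(u,v)$ with $b \in \{u,v\}$ need attention. As $m \geq 3$, the substructure on
$\{a,u,v\}$ is a pullback $g^*\bB$. From $(a,b) \in E^{\bA}$ we get
$g(a) = g(b)$, so $(u,v)$ and $(r(u),r(v))$ have the same image under $g$ and
hence lie in the same relations of $\bA$, as required. By induction
$\bA' = h^*\bB$ for some $h$, and so $\bA = (h \circ r)^*\bB$.

\medskip
We can now write down the sentence. The \emph{type} of $\bar b \in B^k$ is the
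conjunction of all literals $R(x_i,x_j)$ and $\neg R(x_i,x_j)$, for
$R \in \rho$ and $1 \leq i,j \leq k$, that are true of $\bar b$. For
$Z \subseteq B^k$, let $\delta_Z$ be the disjunction of the finitely many types
of tuples in $Z$. Let $\Phi$ be the sentence~\eqref{eq:form} with
\[
\alpha := \delta_{B^m} \qquad\text{and}\qquad
\psi_S := \delta_{S^{\bC}} \quad\text{for } S \in \tau .
\]

Every pullback of $\bB$ satisfies $\forall \bar x \, \alpha$,
by~\eqref{eq:transfer}. Conversely, let $\bA$ be a finite model of
$\forall \bar x \, \alpha$ and let $\bD$ be a non-empty substructure with at
most $m$ elements. List them, with repetitions, as $(a_1,\dots,a_m)$. This
tuple satisfies the type of some $(b_1,\dots,b_m) \in B^m$. For each $d \in D$
choose $i$ with $a_i = d$ and put $g(d) := b_i$; then $\bD = g^*\bB$. Thus
Claim~2 yields $\Mod{\forall \bar x \, \alpha} = \Pb(\bB)$, and by Claim~1 the
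sentence $\Phi$ is in ASNP.

By~$(\ast)$, applied to tuples as maps $\{1,\dots,k\} \to B$, two tuples of the
same type lie in the same orbit of $\Aut(\bB)$. Since $\Aut(\bB)$ preserves
$S^{\bC}$, the formula $\psi_S$ defines $S^{\bC}$ in $\bB$.
Lemma~\ref{lem:main} now gives $\Mod{\Phi} = \Csp(\bC)$. \qed
\end{proof}

\begin{corollary}
Every problem in ASNP is in P or NP-complete if and only if the same holds for
the CSP of every finite-signature first-order reduct of a binary finitely
bounded homogeneous structure.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:to-csp} and~\ref{thm:to-asnp}, the two classes of problems
are equal. \qed
\end{proof}

\begin{example}
For the Betweenness problem of Example~\ref{ex:betw}, take
$\bB = (\mathbb Q;<,E)$ and $m = 3$. The pullbacks are the finite rankings with
ties, where $E$ marks the ties. The formula $\alpha$ lists the thirteen
rankings of three variables, and $\psi_{\Betw}$ lists two of them.
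\end{example}

\begin{example}
Claim~1 can fail without $E$. Let $\bB$ be the homogeneous graph that consists
of infinitely many disjoint edges. Extend a pair of non-adjacent vertices $a,b$
once by a common neighbour and once by a neighbour of $a$ alone. Both graphs
are pullbacks of $\bB$. An amalgam $h^*\bB$ would need $h(a) = h(b)$ because of
the first graph and $h(a) \neq h(b)$ because of the second.
\end{example}

\section{Conclusion and Open Problems}

Both directions of the correspondence between ASNP and CSPs rest on the same
fact: the existentially quantified relations can be taken to range over the
pullbacks of a homogeneous structure.

The argument depends very little on arities. If $\bB$ has relations of arity at
most $\ell$, add $E$, let types contain the literals of all arities, and take
$m \geq \max(3,\ell+1)$. In Claim~2, a tuple of length at most $\ell$ together
with $a$ then still fits into a substructure with at most $m$ elements, and the
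other steps are unchanged. So if the arity restriction is dropped from the
definition of ASNP, one obtains exactly the CSPs for finite-signature
first-order reducts of all finitely bounded homogeneous structures. The
restriction was imposed in~\cite{ASNP} to make the syntax decidable. Our proof
does not answer the following questions.

\begin{enumerate}
\item Is every problem in ASNP in P or NP-complete?
\item Does the syntax remain decidable without the arity restriction? This is a
case of the question in~\cite{ASNP} about deciding the amalgamation property;
see~\cite{Rydval} for lower bounds on the general problem.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BR}
F.~Baader and J.~Rydval.
Using model theory to find decidable and tractable description logics with
concrete domains.
\emph{Journal of Automated Reasoning}, 66:357--407, 2022.

\bibitem{ASNP}
M.~Bodirsky, S.~Kn\"auer, and F.~Starke.
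ASNP: a tame fragment of existential second-order logic.
In \emph{Computability in Europe (CiE)}, LNCS 12098, 2020.
Numbering as in arXiv:2001.08190.

\bibitem{BM}
M.~Bodirsky and A.~Mottet.
A dichotomy for first-order reducts of unary structures.
\emph{Logical Methods in Computer Science}, 14(2), 2018. arXiv:1601.04520.

\bibitem{BPP}
M.~Bodirsky, M.~Pinsker, and A.~Pongr\'acz.
Projective clone homomorphisms.
\emph{Journal of Symbolic Logic}, 86(1):148--161, 2021.

\bibitem{Bulatov}
A.~A. Bulatov.
A dichotomy theorem for nonuniform CSPs.
In \emph{FOCS}, pages 319--330, 2017.

\bibitem{Fagin}
R.~Fagin.
Generalized first-order spectra and polynomial-time recognizable sets.
\emph{Complexity of Computation}, 7:43--73, 1974.

\bibitem{FV}
T.~Feder and M.~Y. Vardi.
The computational structure of monotone monadic SNP and constraint
satisfaction: a study through Datalog and group theory.
\emph{SIAM Journal on Computing}, 28(1):57--104, 1998.

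\bibitem{Hodges}
W.~Hodges.
\emph{Model Theory}. Cambridge University Press, 1993.

\bibitem{Kun}
G.~Kun.
Constraints, MMSNP, and expander relational structures.
\emph{Combinatorica}, 33(3):335--347, 2013.

\bibitem{Ladner}
R.~E. Ladner.
On the structure of polynomial time reducibility.
\emph{Journal of the ACM}, 22(1):155--171, 1975.

\bibitem{LM}
C.~Lutz and M.~Mili\v{c}i\'c.
A tableau algorithm for description logics with concrete domains and general
TBoxes.
\emph{Journal of Automated Reasoning}, 38:227--259, 2007.

\bibitem{PRSSW}
M.~Pinsker, J.~Rydval, M.~Sch\"obi, C.~Spiess, and P.~Winkler.
Three fundamental questions in infinite-domain constraint satisfaction.
arXiv:2502.06621.

\bibitem{Rydval}
J.~Rydval.
Homogeneity and homogenizability: hard problems for the logic SNP.
In \emph{ICALP}, LIPIcs 297, article 150, 2024.

\bibitem{Zhuk}
D.~Zhuk.
A proof of CSP dichotomy conjecture.
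In \emph{FOCS}, pages 331--342, 2017.

\end{thebibliography}

\end{document}
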